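# Short Proofs for Maximum Capacity Path Expansion, with a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Deaconu and Tayyebi studied how to raise the capacity of a Maximum Capacity Path (MCP) when the cost is a max-type term plus a sum-type term. Their main theorem says that a certain $O(n^2)$ algorithm reaches a prescribed capacity at minimum cost. That theorem is false: it fails on four nodes, and the algorithm can overspend by a factor of $(n-1)/2$. A classical threshold argument gives a correct strongly polynomial algorithm for all non-decreasing costs, with a proof of a few lines. Its running time is $O(kn^2)$, where $k$ is the number of distinct max-type costs. The bound $O(n^2)$ is not recovered for unbounded $k$, and we show that it would imply quadratic-time detection of 4-cliques. The budget-constrained problem with integer capacities is solved in weakly polynomial time. For linear sum-type costs with no max-type term, their $O(n^4)$ result is proved in full by a short argument that gives $O(n^3\log n)$.

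**Key words:** maximum capacity path; network expansion; counterexample; strongly polynomial algorithms

## 1 Introduction

A path in a network carries only as much as its narrowest arc. A Maximum Capacity Path (MCP) is a source-to-sink path whose narrowest arc is as wide as possible. Between two routers, for example, it is a route of greatest bandwidth. If arcs can be widened or added at a price, two problems arise. The first is to reach a prescribed capacity as cheaply as possible. The second is to reach the greatest capacity that a budget allows.

Budget problems of this kind were treated in a general framework by Burkard, Klinz, and Zhang [2], and for paths with sum-type costs in Ref. [3]. Deaconu and Tayyebi [1] added a max-type supervision cost to the sum-type cost. For a network with $n$ nodes, they state three results:

1. A Dijkstra-like algorithm solves the first problem in $O(n^2)$ time (Theorems 1 and 2 of Ref. [1]). This is their main result.
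2. Bisection over that algorithm solves the second problem for integer data (Theorems 3 and 4 of Ref. [1]).
3. With linear costs and no supervision cost, the second problem can be solved in $O(n^4)$ time (Theorem 5 of Ref. [1]).

**The main result cannot be proved as stated, because the algorithm is incorrect** (Proposition 1). The second result inherits the error. This paper proves what can be kept.

- Theorem 1 solves the first problem in strongly polynomial time for the same class of costs. Theorem 2 solves the integer budget problem in weakly polynomial time. Both bounds exceed those of Ref. [1] by a factor $k$, the number of distinct supervision costs, which is at most the number of arcs.
- Proposition 2 shows that removing this factor would give a quadratic-time test for 4-cliques.
- Theorem 3 proves the third result at full strength, with the better bound $O(n^3\log n)$.

The techniques come from earlier work. The max-plus-sum objective was studied by Minoux [4] and appears as the algebraic sum objective in Turner's survey [5]. Handling a bottleneck term by trying every threshold is classical (see also Ref. [6]), and Lemma 1 is that known argument. Theorem 3 uses Megiddo's idea [7] of resolving many comparisons by one binary search. He applied it to minimum ratio cycles, and Ref. [8] gives an account. Proposition 2 adapts the layered graph and cyclic shift that Saha, Vassilevska Williams, Xu, and Ye [9] used for dynamic shortest paths. The contributions here are the counterexample, the transfer of that reduction to this static problem, and the short treatment of the linear case.

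Only two standard facts are used without proof. The first is that Dijkstra's algorithm finds a shortest path for non-negative lengths in $O(n^2)$ time [10], and that its bottleneck version finds an MCP in the same time [11]. The second is the Floyd–Warshall recurrence [12], stated in Section 3.1.

## 2 Minimum Cost MCP Expansion

Let $G$ be a directed network with node set $V$, source $s$, and sink $t\ne s$, and let $n=|V|$. Let $E\subseteq V\times V$ consist of the existing arcs and the arcs that may be added, with loops discarded. An arc $w\in E$ has a present capacity $c(w)\ge0$, which is $0$ if the arc is not yet built. It may be raised to at most $\hat c(w)\ge c(w)$. Write $z_{\min}$ for the present MCP capacity.

Raising $w$ to capacity $z$ has a sum-type cost $b(w,z)$ and a supervision cost $u(w,z)$. Both vanish for $z\le c(w)$, are non-decreasing in $z$, and can be evaluated in constant time. An expansion costs the largest of its supervision costs plus the total of its sum-type costs. Define

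$$
E_z=\{w\in E:\hat c(w)\ge z\},\qquad
F_z(P)=\max_{w\in P}u(w,z)+\sum_{w\in P}b(w,z),
$$

$$
C(z)=\min\{F_z(P): P\text{ is an }st\text{-path in }(V,E_z)\}, \tag{1}
$$

where $\min\varnothing=\infty$. This is Formula (9) of Ref. [1].

For $z\ge z_{\min}$, the number $C(z)$ is the least cost of making the MCP capacity equal to $z$. Indeed, such an expansion contains a path $P$ whose arcs all have capacity at least $z$, so it costs at least $F_z(P)$. Conversely, raising to $z$ the arcs of $P$ that are below $z$ costs $F_z(P)$. Afterwards $P$ has capacity at least $z$. No path has more, since every path either contains a raised arc or is unchanged.

### 2.1 Counterexample

Algorithm 1 of Ref. [1] keeps one label $(M(i),S(i))$ at each node, initially $(0,0)$ at $s$ and infinite elsewhere. It repeatedly scans an unscanned node $i$ with the least total $M(i)+S(i)$, until it has scanned $t$. Along each arc $w=(i,j)$ to an unscanned node, it offers the label

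$$
\bigl(\max\{M(i),u(w,z)\},\ S(i)+b(w,z)\bigr).
$$

Node $j$ accepts the offer, and records $i$ as its predecessor, if this lowers its total. Theorem 1 of Ref. [1] asserts that the resulting path attains $C(z)$ whenever $z>z_{\min}$ and $C(z)<\infty$.

Any non-negative numbers $u_w,b_w$ can occur as the arc costs in an instance of this problem. It suffices to take

$$
c(w)=1,\quad \hat c(w)=z=2,\quad u(w,x)=u_w(x-1)^+,\quad b(w,x)=b_w(x-1)^+, \tag{2}
$$

where $y^+=\max\{y,0\}$.

**Proposition 1** For every $n\ge4$, there is an acyclic instance with $n$ nodes and $C(z)=2$ on which Algorithm 1 of Ref. [1] returns a path of cost $n-1$.

**Proof** Take the nodes $s=0,1,\dots,n-1=t$, and use Eq. (2) with the following arcs.

| Arcs | $u_w$ | $b_w$ |
|---|---|---|
| chain arcs $(i-1,i)$, for $1\le i\le n-1$ | $2$ | $0$ |
| shortcuts $(0,i)$, for $2\le i\le n-2$ | $0$ | $i-1$ |

The whole chain costs $2$. This is optimal, because every $st$-path ends with a chain arc.

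Scanning $s$ gives node $1$ the label $(2,0)$, and each node $i$ with $2\le i\le n-2$ the label $(0,i-1)$. While these labels stand, the chain arc into such a node $i$ offers the total $i$, which is refused. So none of them ever changes. The sink is therefore reached through the shortcut $(0,n-2)$, with label $(2,n-3)$ and cost $n-1$. ■

The faulty step in Ref. [1] is the derivation of its Formula (19). There, a prefix of a competing path is replaced by the stored path to the same node, and this can increase the cost. For $n=4$ above, the two paths to node $2$ cost $1$ and $2$, but their extensions to $t$ cost $3$ and $2$, respectively.

### 2.2 Corrected algorithm

The remedy is to fix the supervision cost before choosing the path. Let $\Theta=\{u(w,z):w\in E_z\}$ and $k=|\Theta|\le n^2$.

> **Algorithm 1** Expansion to capacity $z$
>
> 1. For each $\theta\in\Theta$, keep the arcs of $E_z$ with $u(w,z)\le\theta$. Find a shortest $st$-path $P_\theta$ for the lengths $b(w,z)$. Let $d(\theta)$ be its length, or $\infty$ if there is no path.
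> 2. If no path was found, report infeasibility. Otherwise choose $\theta$ minimizing $\theta+d(\theta)$, and raise to $z$ the arcs of $P_\theta$ that are below $z$.

**Lemma 1** We have $C(z)=\min_{\theta\in\Theta}\,(\theta+d(\theta))$. If this is finite and $\theta$ attains it, then $P_\theta$ is optimal in Eq. (1).

**Proof** Whenever $P_\theta$ exists,
$$C(z)\le F_z(P_\theta)\le\theta+d(\theta).$$
Conversely, let $P$ be any $st$-path in $(V,E_z)$, and let $\theta$ be its largest supervision cost. All arcs of $P$ are kept at this threshold, so $\theta+d(\theta)\le F_z(P)$. ■

**Theorem 1** For arbitrary non-decreasing costs and any $z\ge z_{\min}$, Algorithm 1 finds a minimum cost expansion to capacity $z$, or reports that none exists. It is strongly polynomial, and takes $O(kn^2)$ time if the supervision costs at $z$ have at most $k\ge1$ distinct values.

**Proof** Correctness is Lemma 1. Listing $\Theta$ and making at most $k$ runs of Dijkstra's algorithm take $O(kn^2)$ time. Every number computed is a sum of $O(n)$ cost values. ■

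On the instance of Proposition 1, we have $\Theta=\{0,2\}$, $d(0)=\infty$, and $d(2)=0$. So Algorithm 1 returns the chain.

### 2.3 The quadratic bound

Theorem 1 gives $O(n^2)$ time when $k$ is bounded. The next result, which is not used later, shows what that bound would imply for unrestricted $k$.

**Proposition 2** If $C(z)$ can be computed in time $T(n)$ on all instances, then a simple graph $H$ with $N$ vertices can be tested for a 4-clique in time $T(10N+2)+O(N^2)$.

**Proof** Number the vertices of $H$ from $0$ to $N-1$. Form five layers, and write $v_l$ for the copy of vertex $v$ in layer $l$. For every ordered pair $(p,q)$ of adjacent vertices, add:

- a *long* arc $p_1\to q_2$ with tag $(p,q)$;
- an untagged arc $p_2\to q_3$;
- two *short* arcs $q_3\to x_4$ and $x_4\to q_5$ with tag $(p,0)$, where $x=(p+q)\bmod N$.

No arc is created twice, since $q$ and $x$ determine $p$.

Take a second copy of this graph, with the same tags and all arcs reversed. Add untagged arcs from $s$ to layer 1 of the first copy, and from layer 1 of the second copy to $t$. For all adjacent $i,j$, also add an untagged arc from $i_5$ in the first copy to $j_5$ in the second. The network has $10N+2$ nodes. Every $st$-path has exactly two long arcs and four short arcs.

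Assign costs through Eq. (2). Untagged arcs have $u_w=b_w=0$. An arc with tag $(p,q)$ has

$$
u_w=2(Np+q)+4p,\qquad
b_w=\begin{cases}N^2-(Np+q)&\text{if it is long},\\ N-p&\text{if it is short}.\end{cases}
$$

The construction takes $O(N^2)$ time.

The value $u_w$ increases with the lexicographic order of the tag. So if $(p^*,q^*)$ is the largest tag on an $st$-path $P$, then

$$
F_z(P)=2N^2+4N+\sum_{\text{long}}\bigl[(Np^*+q^*)-(Np+q)\bigr]+\sum_{\text{short}}(p^*-p),
$$

where the sums run over the tagged arcs of $P$. All summands are non-negative. Hence $F_z(P)\ge 2N^2+4N$, with equality exactly when both long tags are $(p^*,q^*)$ and all four short tags are $(p^*,0)$.

Suppose that equality holds. The two short arcs in the first copy then use the same shift $p^*$, so $P$ visits the same vertex $i$ in layers 3 and 5. The arcs entering and leaving $i_3$ show that $i$ is adjacent to $q^*$ and $p^*$. The second copy likewise gives a vertex $j$ adjacent to both. The long arcs show that $p^*$ and $q^*$ are adjacent, and the middle arc shows that $i$ and $j$ are. Thus $\{p^*,q^*,i,j\}$ is a 4-clique.

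Conversely, every 4-clique gives a path of this form. So $H$ has a 4-clique if and only if $C(z)=2N^2+4N$. ■

To our knowledge, no $O(N^2)$ test for 4-cliques is known. This is an obstacle to the quadratic bound, not a proof that it is impossible. Several hardness hypotheses about cliques have recently been refuted (see the account in Ref. [13]), and none is assumed here.

## 3 MCP Expansion Under a Budget

Now let a budget $W\ge0$ be given. Assume that the bounds $\hat c(w)$ are finite and that $(V,E)$ contains an $st$-path. Call $z\ge0$ *affordable* if $C(z)\le W$. Since $C(z_{\min})=0$, the problem is to find the largest affordable value $z^*$. Algorithm 1 then supplies the expansion. By Lemma 1, that algorithm also evaluates $C$ at any $z\ge0$.

**Lemma 2** The function $C$ is non-decreasing.

**Proof** As $z$ grows, $E_z$ gains no arc and no value $F_z(P)$ decreases. ■

Call an interval $(\alpha,\beta]$ a *bracket* if $\alpha$ is affordable and $\beta$ is not. Let $z_{\max}$ be the MCP capacity for the capacities $\hat c$.

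**Theorem 2** Suppose that the capacities, their upper bounds, and the target capacity are restricted to integers. Suppose also that, for each target, the supervision costs have at most $k$ distinct values. Then the budget problem can be solved in $O(kn^2\log(z_{\max}-z_{\min}+2))$ time.

**Proof** Compute $z_{\min}$ and $z_{\max}$ in $O(n^2)$ time, and start with the bracket $(z_{\min},z_{\max}+1]$. While $\beta-\alpha>1$, evaluate $C$ at $\lfloor(\alpha+\beta)/2\rfloor$. Move $\alpha$ to this point if it is affordable, and move $\beta$ there otherwise. After at most $\lceil\log_2(z_{\max}-z_{\min}+1)\rceil$ evaluations, we have $\beta=\alpha+1$. Then $\alpha$ is optimal by Lemma 2. ■

### 3.1 Linear-cost case

Here the data need not be integers. As in Section 3.1 of Ref. [1], assume that

$$
u(w,z)=0,\qquad b(w,z)=r_w\,(z-c(w))^+,\qquad r_w\ge0. \tag{3}
$$

Then $C(z)$ is an ordinary shortest path distance, and one evaluation takes $O(n^2)$ time. The plan is to shrink a bracket until $C$ is affine on it, and then to solve one linear equation. A single operation does all the shrinking.

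**Lemma 3** Given a bracket $I$ and a set $X$ of $O(n^2)$ numbers, one can find in $O(n^2\log n)$ time a bracket contained in $I$ that has no point of $X$ in its interior.

**Proof** Sort the two ends of $I$ together with the points of $X$ between them. By Lemma 2, the affordable points form an initial segment of this list. Binary search finds the last affordable point and its successor with $O(\log n)$ evaluations of $C$. ■

Call this operation *narrowing $I$ by $X$*.

Number the nodes $1,\dots,n$, and define functions of $z$ as follows. Let $D_0(i,i)=0$. For $i\ne j$, let $D_0(i,j)=b((i,j),z)$ if $(i,j)\in E_z$, and $D_0(i,j)=\infty$ otherwise. For $h=1,\dots,n$, put

$$
D_h(i,j)=\min\{D_{h-1}(i,j),\ D_{h-1}(i,h)+D_{h-1}(h,j)\}. \tag{4}
$$

This is the Floyd–Warshall recurrence [12]: for non-negative lengths, $D_n(i,j)$ is the distance from $i$ to $j$. Hence $D_n(s,t)=C$. Below, the constant $\infty$ counts as an affine function that crosses no other.

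> **Algorithm 2** Expansion under a budget with linear costs
>
> 1. Set $I=(0,\,1+\max_w\hat c(w)]$. Narrow $I$ by all the values $c(w)$ and $\hat c(w)$, and record the affine formula of each $D_0(i,j)$ on $I$.
> 2. For $h=1,\dots,n$, do the following.
>    - For every pair $(i,j)$, find the point where the two affine functions in Eq. (4) cross, if they are finite and not parallel. Narrow $I$ by these points.
>    - Record as $D_h(i,j)$ whichever of the two is smaller at the midpoint of $I$, breaking ties arbitrarily.
> 3. If the equation $D_n(s,t)=W$ has a solution in $I$, let $z^*$ be that solution. Otherwise let $z^*$ be the left end of $I$. Run Algorithm 1 at $z^*$.

**Theorem 3** For the linear costs of Eq. (3), Algorithm 2 solves the budget problem in strongly polynomial time $O(n^3\log n)$.

**Proof** The initial interval is a bracket, because $C$ is $0$ at its left end and $\infty$ at its right end. After Step 1, no value $c(w)$ or $\hat c(w)$ is interior to $I$, so every $D_0(i,j)$ is affine on the half-open interval $I$.

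If two affine functions do not cross in the interior of an interval, then one of them is their minimum on the whole interval. By induction, every $D_h(i,j)$ is therefore affine on $I$, and correctly recorded, after round $h$.

So $C$ is affine on the final bracket $I=(\alpha,\beta]$, and $C(\beta)>W$. If $C$ takes the value $W$ in $I$, then its slope is positive, and that point is the last affordable point of $I$. Otherwise $C>W$ throughout $I$, while $\alpha$ is affordable. By Lemma 2, nothing beyond $\beta$ is affordable. Hence $z^*$ is optimal in both cases.

There are $n+1$ narrowings, each taking $O(n^2\log n)$ time, and the remaining work is $O(n^3)$. Each recorded coefficient is an integer combination of the numbers $r_w$ and $r_wc(w)$, with multipliers at most $2^n$ in absolute value. Each crossing point is a quotient of differences of such coefficients. So for rational input, all numbers have polynomial size. ■

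Ref. [1] also relies on Megiddo's parametric approach, but it simulates Dijkstra's algorithm at an unknown $z$, where even the order of the scans depends on $z$. Eq. (4) has the same form for every $z$, so no such simulation is needed. The two phases of Ref. [1] both become instances of Lemma 3, and its convexity lemma is not used.

### 3.2 Example

Take three nodes $s,v,t$, with $\hat c=10$ on every arc and $W=12$.

| Arc | $c(w)$ | $r_w$ |
|---|---|---|
| $(s,t)$ | 4 | 6 |
| $(s,v)$ | 1 | 1 |
| $(v,t)$ | 3 | 1 |

Since $C(4)=0$ and $C(10)=16$, Step 1 gives $I=(4,10]$. The round for $v$ compares $6z-24$ with $2z-4$. These cross at $z=5$, and $C(5)=6\le W$, so $I$ becomes $(5,10]$. There $C(z)=2z-4$, which gives $z^*=8$ on the path $s,v,t$.

Between the consecutive breakpoints $4$ and $10$, the function $C(z)=\min\{6z-24,\,2z-4\}$ is not convex. So "convex" in Lemma 5 of Ref. [1] should read "concave".

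## 4 Conclusion

The main theorem of Ref. [1] is false, because a cheapest path to an intermediate node need not extend to a cheapest path to the sink. Its polynomial-time conclusions survive, with short proofs. Fixing the supervision threshold solves the minimum cost problem in $O(kn^2)$ time, and bisection then solves the integer budget problem. For linear costs without supervision, repeated narrowing solves the budget problem in $O(n^3\log n)$ time.

The $O(n^2)$ bound for arbitrary supervision costs is neither proved nor refuted here. By Proposition 2, it would give a quadratic-time test for 4-cliques.
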